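# A short proof of level-boundedness for the penalized generalized Fischer-Burmeister function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kum and Lim proved that, for $p>1$, the merit function built from the penalized generalized Fischer-Burmeister function on the second-order cone has bounded level sets whenever the underlying mapping is an $R_{01}$-function. Their argument passes through a trace inequality for fractional powers. We give a shorter proof with no trace inequality: one variable is bounded by a multiple of the identity, and the function is then read in a Jordan frame of the other. The proof works, under the same hypotheses, in every Euclidean Jordan algebra with the trace inner product.

## 1. Introduction

Let $V$ be a Euclidean Jordan algebra with symmetric cone $\Omega$ and associated order $\preceq$ (see Section 2). Given $F:V\to V$, the symmetric cone complementarity problem asks for $x\in V$ with

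$$x\succeq 0,\qquad F(x)\succeq 0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

For the second-order cone this problem is abbreviated SOCCP. A common way to solve (1.1) is to minimize a merit function, that is, a nonnegative function vanishing exactly at the solutions. If its level sets are bounded, then so are the iterates of any descent method.

Many merit functions come from the Fischer-Burmeister (FB) function $a+b-(a^2+b^2)^{1/2}$. Chen, Chen and Kanzow [2] added the penalty $a_+b_+$ to it in the scalar case. Kum and Lim [6] extended the resulting coercivity property to symmetric cones by means of a trace inequality; see also [9] for SOCCP. The generalized FB function for SOCCP, in which the exponent $2$ becomes $p>1$, is studied in [10]. Its penalized version is

$$\psi_p(a,b)=a+b-(|a|^p+|b|^p)^{1/p}+a_+b_+, \tag{1.2}$$

and we put $\Psi_p(x)=\psi_p(x,F(x))$. The zeros of $\psi_p$ are the complementary pairs. This is shown in [7] for the second-order cone, and in [11] for symmetric cones and integer $p$.

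The main result of Kum and Lim [7, Theorem 3.10] states that, for the second-order cone and $p>1$, the level sets of $\|\Psi_p\|$ are bounded if $F$ is an $R_{01}$-function. Their proof has two ingredients. One is the Löwner-Heinz inequality. The other is

$$\operatorname{tr}\big[(|a|^p+|b|^p)^{1/p}\big]\le \operatorname{tr}|a|+\operatorname{tr}|b|, \tag{1.3}$$

an analogue of the McCarthy-Rotfel'd inequality for matrices. They derive it from the explicit eigenvalues of the second-order cone algebra and several auxiliary lemmas.

This note removes the second ingredient. The role of (1.3) is to bound $\langle x_+,F(x)_+\rangle$ by a constant on a level set. But the $R_{01}$ condition demands quadratic growth of $\langle x,F(x)\rangle$, so a bound that is linear in $\|x\|$ is enough. We can therefore afford to replace $|a|$ by $\|a\|e$, where $e$ is the identity. Since $e$ is diagonal in every Jordan frame, what remains is a scalar computation.

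## 2. Euclidean Jordan algebras

The facts recalled here can be found in Faraut and Korányi [4, Chapters II and III]. Throughout, $V$ is a Euclidean Jordan algebra of rank $r$ with identity $e$. It carries the trace inner product $\langle x,y\rangle=\operatorname{tr}(xy)$, which is associative: $\langle xy,z\rangle=\langle y,xz\rangle$. The squares form a closed convex self-dual cone $\overline\Omega$ with interior $\Omega$, and $x\preceq y$ means $y-x\in\overline\Omega$. A Jordan frame is a family of primitive idempotents $c_1,\dots,c_r$ with sum $e$ and with $c_ic_j=0$ for $i\ne j$.

**Theorem 2.1** (Spectral theorem [4, Theorem III.1.2]). *Every $x\in V$ can be written as $x=\sum_{i=1}^r\lambda_ic_i$ with real numbers $\lambda_i$ and a Jordan frame $c_1,\dots,c_r$.*

A Jordan frame is orthonormal, so $\langle c_i,e\rangle=1$ and $\|x\|^2=\sum_i\lambda_i^2$. By self-duality, $y\preceq z$ implies $\langle c_i,y\rangle\le\langle c_i,z\rangle$.

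The elements $|x|$, $x_+$ and $x_-$ are obtained by replacing each $\lambda_i$ with $|\lambda_i|$, $\max\{\lambda_i,0\}$ and $\max\{-\lambda_i,0\}$, respectively. Positive powers of an element $x\succeq0$ are defined in the same way. In particular, $x\preceq x_+\preceq|x|$ and $x_-=(-x)_+$.

The next lemma is well known [5, 8] and is quoted without proof in [7]. For completeness we include the classical argument (compare [1, Chapter V]). It uses two properties of the quadratic representation $P(z)h=2z(zh)-z^2h$. For $z\in\Omega$, the derivative of inversion at $z$ is $-P(z)^{-1}$, and $P(z)\Omega=\Omega$ [4, Propositions II.3.3 and III.2.2].

**Lemma 2.2** (Löwner-Heinz inequality). *If $0\preceq x\preceq y$ and $0<\alpha<1$, then $x^\alpha\preceq y^\alpha$.*

*Proof.* Let $s>0$. Along the segment $z(\tau)=se+x+\tau(y-x)$, $0\le\tau\le1$, the derivative of $z(\tau)^{-1}$ is $-P(z(\tau))^{-1}(y-x)\preceq0$. Hence $(se+y)^{-1}\preceq(se+x)^{-1}$. The claim now follows from

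$$u^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\big(e-s(se+u)^{-1}\big)s^{\alpha-1}\,ds\qquad(u\succeq0),$$

which is the usual scalar formula applied to each eigenvalue of $u$. ∎

**Example 2.3.** Let $n\ge2$, and give $\mathbb R^n=\mathbb R\times\mathbb R^{n-1}$ the product $xy=(x^{T}y,\ x_1y_2+y_1x_2)$. Then $r=2$ and $\overline\Omega$ is the second-order cone. This is the setting of [7, Theorem 3.10]. Here $\operatorname{tr}(xy)=2x^Ty$, and the factor $2$ affects neither the hypothesis nor the conclusion of Theorem 3.3 below.

## 3. Main results

We first estimate the $p$-th root in (1.2).

**Lemma 3.1.** *Let $p>1$, $a,b\in V$ and $w=(|a|^p+|b|^p)^{1/p}$. Then*

$$a\preceq w\preceq \|a\|e+|b|.$$

*Proof.* Put $t=\|a\|$. The eigenvalues of $|a|$ are at most $t$, so

$$|a|^p\preceq w^p\preceq t^pe+|b|^p\preceq(te+|b|)^p.$$

The last step is the scalar inequality $t^p+s^p\le(t+s)^p$ at each eigenvalue $s$ of $|b|$. Take $p$-th roots by Lemma 2.2 and use $a\preceq|a|$. ∎

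**Proposition 3.2.** *Let $p>1$, and let $a,b\in V$ satisfy $\|\psi_p(a,b)\|\le C$. Then*

$$\max\{\|a_-\|,\|b_-\|\}\le\sqrt r\,C\qquad\text{and}\qquad\langle a,b\rangle\le r\big(C+(C+2)\|a\|\big).$$

*Proof.* Write $b=\sum_i\mu_ic_i$ in a Jordan frame, and put $d_i=\langle c_i,w-a\rangle$ with $w$ as in Lemma 3.1. That lemma and $|\langle c_i,a\rangle|\le\|a\|$ give

$$0\le d_i\le|\mu_i|+2\|a\|.$$

By associativity, $\langle c_i,a_+b_+\rangle=\langle c_ib_+,a_+\rangle=(\mu_i)_+\langle c_i,a_+\rangle$. Pairing (1.2) with the unit vector $c_i$ therefore yields

$$-C\le\mu_i-d_i+(\mu_i)_+\langle c_i,a_+\rangle\le C. \tag{3.4}$$

If $\mu_i\le0$, the left inequality gives $|\mu_i|\le C$, and so

$$\mu_i\langle c_i,a\rangle\le C\|a\|.$$

If $\mu_i>0$, the right inequality gives

$$\mu_i\langle c_i,a\rangle\le\mu_i\langle c_i,a_+\rangle\le C+d_i-\mu_i\le C+2\|a\|.$$

Summing over $i$ proves the bound on $\langle a,b\rangle$. The first case also shows that $\|b_-\|\le\sqrt r\,C$. The same holds for $a_-$ because $\psi_p(a,b)=\psi_p(b,a)$. ∎

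The hypothesis on $F$ is the one used in [7]; see also [3].

**Definition.** A mapping $F:V\to V$ is an *$R_{01}$-function* if

$$\liminf_{k\to\infty}\frac{\langle x^k,F(x^k)\rangle}{\|x^k\|^2}>0$$

for every sequence $\{x^k\}$ satisfying

$$\|x^k\|\to\infty,\qquad\frac{(x^k)_-}{\|x^k\|}\to0,\qquad\frac{F(x^k)_-}{\|x^k\|}\to0. \tag{3.5}$$

We can now prove the main theorem. For the algebra of Example 2.3 it is [7, Theorem 3.10].

**Theorem 3.3.** *Let $V$ be a Euclidean Jordan algebra with the trace inner product, let $p>1$, and let $F:V\to V$ be an $R_{01}$-function. Then $M=\{x\in V:\|\Psi_p(x)\|\le C\}$ is bounded for every $C\ge0$.*

*Proof.* Suppose that $x^k\in M$ and $\|x^k\|\to\infty$. Apply Proposition 3.2 with $a=x^k$ and $b=F(x^k)$. The first estimate gives (3.5). The second gives

$$\frac{\langle x^k,F(x^k)\rangle}{\|x^k\|^2}\le\frac{r\big(C+(C+2)\|x^k\|\big)}{\|x^k\|^2}\longrightarrow0,$$

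contrary to the $R_{01}$ property. ∎

**Remark.** For the second-order cone, the bound on $a_-$ and $b_-$ appears in [7, Proposition 3.8], without the factor $\sqrt r$. The idea of deducing it from $a\preceq w$ is taken from there. What differs here is the upper bound $w\preceq\|a\|e+|b|$ and its use in (3.4), which estimates $\langle a,b\rangle$ directly. This makes three steps of [7] unnecessary: the trace inequality (Proposition 3.6), the passage from $\langle x,F(x)\rangle$ to $\langle x_+,F(x)_+\rangle$ along sequences (Proposition 3.7), and the lower bound for the trace of the unpenalized function (Proposition 3.9).

## 4. Concluding remarks

Kum and Lim [7, Section 4] propose extending their results to symmetric cones. Theorem 3.3 does so for the level-set theorem, since the proof never uses the rank-two structure of the second-order cone. It also requires no continuity of $F$.

The price of the simplification is a coarser intermediate estimate: the bound in Proposition 3.2 grows with $\|a\|$, whereas (1.3) bounds $\langle a_+,b_+\rangle$ in terms of $C$ alone. Nothing is lost for $R_{01}$-functions. The variant under strict feasibility, mentioned without proof in a remark of [7], is a separate statement and is not treated here.

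## References

1. R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.
2. B. Chen, X. Chen and C. Kanzow, A penalized Fischer-Burmeister NCP-function, *Math. Program.*, **88** (2000), 211-216.
3. J.-S. Chen, Conditions for error bounds and bounded level sets of some merit functions for the second-order cone complementarity problem, *J. Optim. Theory Appl.*, **135** (2007), 459-473.
4. J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, Oxford, 1994.
5. A. Korányi, Monotone functions on formally real Jordan algebras, *Math. Ann.*, **269** (1984), 73-76.
6. S. Kum and Y. Lim, Coercivity and strong semismoothness of the penalized Fischer-Burmeister function for the symmetric cone complementarity problem, *J. Optim. Theory Appl.*, **142** (2009), 377-383.
7. S. Kum and Y. Lim, Penalized generalized Fischer-Burmeister function for SOCCP, *Taiwanese J. Math.*, **15** (2011), 1859-1870.
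8. Y. Lim, Applications of geometric means on symmetric cones, *Math. Ann.*, **319** (2001), 457-468.
9. S. Pan, J.-S. Chen, S. Kum and Y. Lim, The penalized Fischer-Burmeister SOC complementarity function, *Comput. Optim. Appl.*, **49** (2011), 457-491.
10. S. Pan, S. Kum, Y. Lim and J.-S. Chen, On the generalized Fischer-Burmeister merit function for the second-order cone complementarity problem, *Math. Comp.*, **83** (2014), 1143-1171.
11. Y. Zhang and L. Gao, A new generalized FB complementarity function for symmetric cone complementarity problems, *Commun. Math. Res.*, **32** (2016), 39-46.
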